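# Triply Robust Estimation for Continuous Treatments: A Tangent-Line Proof of the Rate Beyond $n^{-4/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Namkoong, Scheinfeld, Xu, and Zheng state that a kernel estimator of a continuous-treatment policy value has mean-squared error $O(n^{-4/5}r_n^{2/5})$ when its second-order nuisance error is $O(r_n)$. We give a short proof. The estimator's correction term is a weighted kernel density estimate for one scalar variable, so a second-moment bound and a tangent-line inequality suffice. We obtain the rate in two cases: under their equicontinuity condition, for kernels supported in $[-1,1]$, and without equicontinuity, for all their kernels, when $r_n\gtrsim n^{-1/7}$. The theorem as printed imposes neither restriction and is false in that generality, because it omits a term of order $h^6$. Our bound restores this term and has a matching lower bound, so it is the strongest conclusion that the printed hypotheses allow.

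## 1 Introduction

A policy that sets a price or a dose chooses from a continuum, and observational data almost never contain the exact value it chooses. Estimators of its value therefore borrow from nearby treatments through a kernel of bandwidth $h$. With a second-order kernel, the usual balance between bias $h^2$ and variance $(nh)^{-1}$ gives mean-squared error $n^{-4/5}$ [Kennedy et al., 2017, Kallus and Zhou, 2018, Colangelo and Lee, 2020, Kallus and Uehara, 2020].

The main theorem of Namkoong et al. [n.d.], henceforth NSXZ, improves this rate to $n^{-4/5}r_n^{2/5}$ when the curvature of the nuisance error is of order $r_n\to0$. They derive it from asymptotic expansions of the bias and the variance. This paper shows that two elementary inequalities can replace those expansions.

The idea is to integrate out the covariates first. What remains is the offset $T$ between the observed treatment and the policy's choice, together with one function $G$ of one real variable. The kernel correction estimates $G(0)$, and the smoothing bias is the kernel average of the gap between $G$ and its tangent line at zero.

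Our first contribution is the resulting proof, which gives a finite-sample bound. It uses no variance expansion, smoothness of the conditional variance, third moments of the outcome, or differentiability of the kernel.

Our second contribution is the exact range of the theorem. The bias expansion of NSXZ has an $O(h^3)$ remainder that is dropped from their rate statement. We show that this remainder can dominate under their stated hypotheses, so the printed statement cannot be proved verbatim. We prove it for every pair of sequences $(h,r_n)$ for which those hypotheses imply it. We also prove the equicontinuity version announced in their abstract, with a kernel-support condition that we show to be necessary.

**Organization.** Section 2 fixes notation, and Section 3 reduces the estimator to one variable. Section 4 states the rate theorem and its converse and compares the argument with earlier work. Section 5 treats cross-fitting, and Section 6 summarizes. All proofs are in Appendix A.

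## 2 Preliminaries

### 2.1 Problem Setting

The data are $n$ independent copies of $(X,A,Y)$, with covariates $X$, treatment $A\in\mathcal A\subseteq\mathbb R$, and outcome $Y$. Write $m_0(a,x)=\mathbb E[Y\mid A=a,X=x]$, and let $f_0(a\mid x)$ be the conditional density of the treatment. For a policy $\theta$, the target is

$$V=\mathbb E[m_0(\theta(X),X)].$$

Unconfoundedness and overlap identify $V$ with the causal value of $\theta$. They play no further role here.

### 2.2 Nuisance errors

Let $\hat m$ and $\hat f$ be fitted on an independent auxiliary sample. As in NSXZ, we condition on that sample, so the fits are fixed functions until Section 5. In their notation,

$$\Delta=\hat m-m_0,\qquad \delta=1-f_0/\hat f,\qquad g=\Delta(1-\delta),$$

where we set $g(a,x)=0$ for $a\notin\mathcal A$. The two error summaries are

$$B_0=\mathbb E[(\Delta\delta)(\theta(X),X)],\qquad B_2=\mathbb E[\partial_a^2g(\theta(X),X)].$$

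## 3 The Triply Robust Estimator

### 3.1 Estimator and original rate statement

With $K_h(t)=K(t/h)/h$, the estimator is

$$\hat V=\frac1n\sum_{i=1}^n\left[\hat m(\theta(X_i),X_i)+K_h(A_i-\theta(X_i))\,\frac{Y_i-\hat m(A_i,X_i)}{\hat f(A_i\mid X_i)}\right].$$

This formula appears as a doubly robust estimator in Kallus and Zhou [2018, Section 2.3]. Its analysis through the curvature of $g$ is due to NSXZ.

Their Theorem 4.5 assumes regularity conditions, $h\to0$, $nh\to\infty$, and

$$|B_0|\le c_0r_nh^2,\qquad |B_2|\le c_1r_n \tag{3.1}$$

for some $r_n\to0$. It asserts that

$$\mathbb E[(\hat V-V)^2]=O\big(r_n^2h^4+(nh)^{-1}\big), \tag{3.2}$$

and hence that $h\asymp(nr_n^2)^{-1/5}$ gives the rate $n^{-4/5}r_n^{2/5}$. Their abstract also invokes stochastic equicontinuity. That condition is formulated after the theorem, though not assumed in it, as

$$\sup_{|t|\le h}\mathbb E\big|\partial_a^2g(\theta(X)+t,X)-\partial_a^2g(\theta(X),X)\big|=o_p(r_n). \tag{3.3}$$

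### 3.2 Reduction to one variable

Define

$$S=\hat m(\theta(X),X),\qquad T=A-\theta(X),\qquad W=\frac{\hat m(A,X)-Y}{\hat f(A\mid X)},\qquad G(t)=\mathbb E[g(\theta(X)+t,X)].$$

Since $\Delta=\Delta\delta+g$, these definitions give

$$\hat V=\frac1n\sum_{i=1}^n\{S_i-K_h(T_i)W_i\},\qquad \mathbb E[S]-V=B_0+G(0). \tag{3.4}$$

The correction is thus a kernel density estimate for $T$ at zero, with weights $W$. Its role is to remove the part $G(0)$ of the plug-in error.

## 4 Theoretical Properties

### 4.1 Regularity and kernels

**Assumption 4.1.** There are constants $C<\infty$ and $\eta\in(0,1]$, not depending on $n$, with the following properties.

(a) **Moments.** The density $p_T(t)=\mathbb E[f_0(\theta(X)+t\mid X)]$ of $T$ is at most $C$. Moreover, $\mathbb E[S^2]\le C$, and $\mathbb E[W^2\mid A=a,X=x]\le C$ wherever $K_h(a-\theta(x))\ne0$.

(b) **Local smoothness.** The map $t\mapsto g(\theta(x)+t,x)$ is three times differentiable on $[-\eta,\eta]$, and $\mathbb E\sup_{|t|\le\eta}|\partial_a^jg(\theta(X)+t,X)|\le C$ for $0\le j\le3$.

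**Assumption 4.2 (Kernel).** $\int K=1$, $\int uK(u)\,du=0$, $\int K^2<\infty$, and $\int(1+|u|^3)|K(u)|\,du<\infty$.

These assumptions retain only what the proof in NSXZ already uses. Assumption 4.2 is implied by their kernel assumption. The moment bounds come from their conditions (N2) and (N4), which bound $1/\hat f$, the fits and their first three derivatives, and $\mathbb E[|Y|^3\mid A,X]$. The remaining bounds come from (N2) and their smoothness assumption on the joint density $p$, through

$$p_T(t)=\iint p(y,\theta(x)+t,x)\,dy\,dx,\qquad g(a,x)\,p_X(x)=\int\frac{\hat m(a,x)-y}{\hat f(a\mid x)}\,p(y,a,x)\,dy.$$

We read their conditions with three conventions that are tacit in their bias and variance remainders:

- The policy stays away from the boundary of $\mathcal A$.
- The bound on $\hat m$ holds wherever the kernel has mass. This is automatic for a compactly supported kernel and small $h$.
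- The bounds on $p$ and its derivatives can be integrated in the displayed formulas. This is automatic when $(Y,X)$ is bounded.

Equicontinuity enters through an optional condition.

**(E) Equicontinuity on the kernel window.** $K$ vanishes outside $[-1,1]$, and $\sup_{|t|\le h}|G''(t)-G''(0)|\le Cr_n$.

For such kernels, (E) is weaker than (3.3). It takes the absolute value after averaging over $X$, and it asks only for order $O(r_n)$.

### 4.2 Finite-sample risk and the rate beyond $n^{-4/5}$

**Theorem 4.3 (Risk bound and rate).** *Let Assumptions 4.1 and 4.2 and condition (3.1) hold, with $0<h<\eta$. Then*

$$\mathbb E[(\hat V-V)^2]\lesssim r_n^2h^4+h^6+\frac1{nh}, \tag{4.1}$$

*with a constant depending only on $C,\eta,c_0,c_1$, and $K$. Under (E), the term $h^6$ can be deleted.*

*In particular, let $r_n\to0$ and $h\asymp(nr_n^2)^{-1/5}$. If either (E) holds or $r_n\gtrsim n^{-1/7}$, then*

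$$\mathbb E[(\hat V-V)^2]=O\big(n^{-4/5}r_n^{2/5}\big)=o\big(n^{-4/5}\big). \tag{4.2}$$

The improvement over $n^{-4/5}$ requires neither alternative. Condition (3.1) remains true when $r_n$ is increased to $\bar r_n=\max\{r_n,n^{-1/7}\}$. For any $r_n\to0$, the theorem applied at $h\asymp(n\bar r_n^2)^{-1/5}$ therefore gives

$$\mathbb E[(\hat V-V)^2]=O\big(n^{-4/5}r_n^{2/5}+n^{-6/7}\big)=o\big(n^{-4/5}\big).$$

### 4.3 Sharpness

The next result shows that Theorem 4.3 loses nothing.

**Theorem 4.4 (Matching lower bound).** *Let $K$ be any kernel admitted by NSXZ, and let $h\to0$, $nh\to\infty$, and $0<r_n\to0$. There are a fixed data distribution and a sequence of fits satisfying every hypothesis of their Theorem 4.5, as well as Assumption 4.1, such that for all large $n$,*

$$\mathbb E[(\hat V-V)^2]\gtrsim r_n^2h^4+h^6+\frac1{nh}.$$

*If $K$ does not vanish outside $[-1,1]$, the fits can also be chosen to satisfy (3.3).*

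The printed hypotheses therefore imply (3.2) exactly when $h^6\lesssim r_n^2h^4+(nh)^{-1}$, that is, when $h\lesssim\max\{r_n,n^{-1/7}\}$. At the bandwidth $h\asymp(nr_n^2)^{-1/5}$, this means $r_n\gtrsim n^{-1/7}$.

For example, $r_n=n^{-1/4}$ gives $h\asymp n^{-1/10}$. The printed rate is then $n^{-9/10}$, whereas the risk can be of order $n^{-3/5}$. The last sentence of Theorem 4.4 shows that (3.3) repairs this only when its window covers the support of the kernel.

### 4.4 Comparison with existing arguments

The only earlier derivation of (4.2) that we know of is that of NSXZ, through their Theorem 4.3 and Appendices A.2.2–A.2.3. Both arguments split the risk into bias and variance. They differ in what each step requires.

| Step | NSXZ | This paper |
|---|---|---|
| Bias | Quadratic expansion with integral remainder for each $x$, then averaging | One tangent line of the scalar function $G$ |
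| Variance | Expansion to the leading constant, using smoothness of the conditional second moment | The identity $\int K_h^2=h^{-1}\int K^2$ |
| Kernel tails | Remainder bounded using derivatives on $[-h,h]$ only | Covered by the same tangent-line bound |
| Folds | Appeal to conditional independence of all summands | Convexity of the square |

Their expansions also identify leading constants, which matter for their central limit theorem but not for the rate.

The tools used here are classical. After the reduction (3.4), the calculation is a weighted form of the pointwise analysis of the Rosenblatt–Parzen density estimator, as in Tsybakov [2009, Propositions 1.1 and 1.2]. Kallus and Zhou [2018] already motivate kernel policy evaluation by density estimation. That smoothing around a pilot fit transfers the bias to the pilot's error is familiar from guided regression [Glad, 1998, Fan et al., 2009, Lee et al., 2020]. The rescaled bump in Theorem 4.4 is a standard lower-bound device [Tsybakov, 2009, Chapter 2]. None of these results is used as a black box.

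## 5 Extension to cross-fitting

Under cross-fitting, each fold helps train the fits used on the others, so no single auxiliary sample makes all the summands independent. It suffices to condition on one training sample at a time, as in Chernozhukov et al. [2018].

Split the data into a fixed number $L$ of folds, of sizes $n_1,\dots,n_L$. Let $\hat V_\ell$ be the estimator on fold $\ell$, with fits trained outside that fold, and put $\hat V_{\rm cf}=\sum_\ell(n_\ell/n)\hat V_\ell$.

**Corollary 5.1 (Cross-fitted risk).** *Let Assumption 4.2 hold and let $0<h<\eta$. Let $\mathcal E$ be the event that the fits for every fold satisfy Assumption 4.1 and (3.1) with given deterministic constants. Then*

$$\mathbb E\big[(\hat V_{\rm cf}-V)^2\mathbf 1_{\mathcal E}\big]\lesssim r_n^2h^4+h^6+\frac L{nh}.$$

*If (E) is included in the definition of $\mathcal E$, the term $h^6$ can be deleted.*

When the conditions hold almost surely, this bounds the unconditional mean-squared error. When their constants are only bounded in probability, large constants bring $\liminf_n\mathbb P(\mathcal E)$ arbitrarily close to one. Markov's inequality then gives the same rates for the squared error in the $O_p$ sense.

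## 6 Conclusion

The rate beyond $n^{-4/5}$ follows from how closely one scalar function follows its tangent line. Small curvature throughout the kernel window gives the rate $n^{-4/5}r_n^{2/5}$. Small curvature at the center alone, with a bounded third derivative, gives the same rate down to a floor of $n^{-6/7}$. Under those weaker hypotheses, no choice of bandwidth removes the floor.

## A Appendix

### A.1 Risk bound and rate

*Proof of Theorem 4.3.* **Variance.** By Assumption 4.1(a),

$$\mathbb E[K_h(T)^2W^2]\le C\,\mathbb E[K_h(T)^2]\le\frac{C^2}{h}\int K^2. \tag{A.1}$$

Since $\mathbb E[S^2]\le C$ and $h\le1$, the i.i.d. average (3.4) has variance $\lesssim(nh)^{-1}$.

**Bias.** We have $g(a,x)=f_0(a\mid x)\,\mathbb E[W\mid A=a,X=x]$. Conditioning on $(A,X)$ and substituting $a=\theta(X)+hu$ therefore gives $\mathbb E[K_h(T)W]=\int K(u)G(hu)\,du$, where (A.1) justifies Fubini's theorem. By (3.4), $\int K=1$, and $\int uK(u)\,du=0$,

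$$\mathbb E[\hat V]-V=B_0-\int K(u)H(hu)\,du,\qquad H(t):=G(t)-G(0)-tG'(0). \tag{A.2}$$

Assumption 4.1(b) permits differentiation under the expectation, so $G''(0)=B_2$ and $|G'|,|G'''|\le C$ on $(-\eta,\eta)$. For $|t|<\eta$, Lagrange's remainder formula gives $H(t)=t^2G''(s)/2$ for some $|s|\le|t|$, and $|G''(s)|\le c_1r_n+C|t|$. Hence

$$|H(t)|\lesssim r_nt^2+|t|^3. \tag{A.3}$$

The same bound holds when $|t|\ge\eta$ and $K_h(t)\ne0$. There $|G(t)|\le\sqrt C\,p_T(t)\le C^{3/2}$, so $|H(t)|\lesssim1+|t|\lesssim|t|^3$. Substituting (A.3) and (3.1) into (A.2) bounds the absolute bias by a constant times $r_nh^2+h^3$, which proves (4.1).

Under (E), only $|t|\le h$ contributes to (A.2). There $|G''(s)|\le(c_1+C)r_n$, so the cubic term in (A.3) is absent.

**Rate.** If $h\asymp(nr_n^2)^{-1/5}$, then $r_n^2h^4\asymp(nh)^{-1}\asymp n^{-4/5}r_n^{2/5}$, which gives (4.2) under (E). If instead $r_n\gtrsim n^{-1/7}$, then $h/r_n\asymp(nr_n^7)^{-1/5}\lesssim1$. Thus $h^6\lesssim r_n^2h^4$, and (4.2) follows again. □

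### A.2 Matching lower bound

*Proof of Theorem 4.4.* The kernels admitted by NSXZ satisfy Assumption 4.2, are continuous and symmetric, and have $\kappa=\int u^2K(u)\,du>0$. Such a kernel is nonzero and of constant sign on some interval in $(0,\infty)$. Choose a smooth function $\phi$, compactly supported in that interval, with $\int K\phi=1$.

Let $X\sim\mathrm{Unif}[0,1]$, $A\sim\mathrm{Unif}[-1,1]$, and $Y\sim N(0,1)$ be independent, and let every potential outcome equal $Y$. Take $\theta\equiv0$, so that $m_0\equiv0$ and $V=0$. On every fold, use the deterministic fits

$$\hat f=f_0=\tfrac12,\qquad \hat m(a,x)=r_na^2+h^3\phi(a/h).$$

Unconfoundedness and overlap hold. The joint density and the conditional moments are bounded and constant in $a\in[-1,1]$. The fit $\hat m$ and its first three derivatives are bounded on $[-1,1]$ uniformly in $n$, because the $j$th derivative of the bump is $h^{3-j}\phi^{(j)}(a/h)$. Finally, $\delta=0$ and $g=\hat m$, so $B_0=0$ and $B_2=2r_n$. All the required hypotheses therefore hold.

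Here $S=0$, $T=A$, and $W=2(\hat m(A,X)-Y)$. For large $n$, the support of $\phi$ lies in $(0,1/h)$, so

$$\mathbb E[\hat V]-V=-\int_{-1/h}^{1/h}K(u)\{r_nh^2u^2+h^3\phi(u)\}\,du=-(\kappa+o(1))\,r_nh^2-h^3.$$

Conditioning on the treatments gives

$$\operatorname{Var}(\hat V)\ge\frac4n\,\mathbb E[K_h(A)^2]=\frac{2+o(1)}{nh}\int K^2.$$

The two bias terms have the same sign, and the lower bound follows.

If $K$ does not vanish outside $[-1,1]$, choose the support of $\phi$ inside $(1,\infty)$. Then $\partial_a^2g\equiv2r_n$ on $[-h,h]$, so the left side of (3.3) is zero. □

### A.3 Cross-fitting

*Proof of Corollary 5.1.* Let $\mathcal E_\ell\supseteq\mathcal E$ be the event that the fits for fold $\ell$ satisfy the conditions. It is determined by the data outside that fold. Apply convexity, and then apply the finite-sample bound (4.1) conditionally on those data:

$$\mathbb E\big[(\hat V_{\rm cf}-V)^2\mathbf 1_{\mathcal E}\big]\le\sum_{\ell=1}^L\frac{n_\ell}{n}\,\mathbb E\big[(\hat V_\ell-V)^2\mathbf 1_{\mathcal E_\ell}\big]\lesssim\sum_{\ell=1}^L\frac{n_\ell}{n}\Big(r_n^2h^4+h^6+\frac1{n_\ell h}\Big).$$

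The last sum equals $r_n^2h^4+h^6+L/(nh)$. Under (E), the term $h^6$ is absent throughout. □

## References

Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

Kyle Colangelo and Ying-Ying Lee. Double debiased machine learning nonparametric inference with continuous treatments. *arXiv preprint arXiv:2004.03036*, 2020.

Jianqing Fan, Yichao Wu, and Yang Feng. Local quasi-likelihood with a parametric guide. *Annals of Statistics*, 37(6B):4153–4183, 2009.

Ingrid K. Glad. Parametrically guided non-parametric regression. *Scandinavian Journal of Statistics*, 25(4):649–668, 1998.

Nathan Kallus and Masatoshi Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. *arXiv preprint arXiv:2006.03900*, 2020.

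Nathan Kallus and Angela Zhou. Policy evaluation and optimization with continuous treatments. *arXiv preprint arXiv:1802.06037*, 2018.

Edward H. Kennedy, Zongming Ma, Matthew D. McHugh, and Dylan S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society Series B*, 79(4):1229–1245, 2017.

Young K. Lee, Enno Mammen, Jens P. Nielsen, and Byeong U. Park. Nonparametric regression with parametric help. *Electronic Journal of Statistics*, 14(2):3845–3868, 2020.

Hongseok Namkoong, Isaac Scheinfeld, Yunbei Xu, and Shunri Zheng. Triply robust estimation for continuous treatments: Curvature-aware debiasing beyond the $n^{-4/5}$ barrier. Manuscript, n.d.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
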